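# Partially Funded Agents in L1-Budgeted Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The L1-budgeted Opinion Susceptibility Problem asks for resistance parameters that minimize the sum of the equilibrium opinions, subject to a bound on the total change of resistance. An agent is called *partial* if its resistance is changed but reaches neither of its bounds. This paper studies how many partial agents an optimal solution has.

When resistances can only be raised, a connected unweighted graph admits an optimum with at most one partial agent in every instance exactly when it is complete multipartite. When they can be lowered, even the complete graph on $n$ agents can force $n-1$ partial agents.

Random innate opinions change the picture. Suppose they are independent with bounded densities, and all resistances are at least a positive constant. If every influence weight is at most $1/d$, an optimum has $O(n/d)$ partial agents in expectation, and this order is tight. If the weights are $O(1/n)$, then with high probability every local optimum has $O(\log n)$ partial agents. For such dense networks, with the random opinions discretized, the problem can be decided exactly in expected polynomial time, although it remains NP-hard in the worst case.

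## 1 Introduction

An L1 budget allows a planner to change many resistances a little or a few resistances fully. This paper examines how much an optimal planner uses that freedom, and what the answer implies for computation.

### 1.1 Background

Abebe et al. [1] introduced the Opinion Susceptibility Problem in the model of Friedkin and Johnsen [2], and proved it NP-hard when the number of modified agents is limited. Chan et al. [3] solved the unbudgeted variant by local search.

Lee [4] and Chan and Lee [5] proved that the L1-budgeted variant is NP-hard. Their main step shows that the budget should be focused on as few agents as possible, for instances exponentially close to the complete graph. It is remarked in [5] that the connectivity behind this effect had not been quantified. Projected gradient methods were given by Lee [4] and Marumo et al. [6], without a guarantee of global optimality.

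Lee [4] also ran experiments on three dense random networks with 100, 200 and 500 agents. Each solution returned had exactly one partial agent. Thus dense networks supply both the hard instances and some very simple solutions. To our knowledge, no bound on the number of partial agents was known outside the instances of the hardness proof.

### 1.2 Objectives

The aim is to find what governs the number of partial agents. Suppose every resistance is at least $\varepsilon>0$ and every influence weight is at most $\kappa/n$. For the random walk on a graph of minimum degree $d$, one can take $\kappa=n/d$. There are three main results.

1. **Worst-case opinions.** For interventions that only raise resistances, the connected unweighted graphs on which one partial agent always suffices are exactly the complete multipartite graphs (Theorem 3.4).
2. **Random opinions.** If the innate opinions are independent with densities at most $\phi$, the expected number of partial agents in an optimum is at most
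$$1+\frac{32\phi\kappa}{\varepsilon}\Big(1+\ln\frac1\varepsilon\Big).$$
The linear dependence on $\kappa$ is necessary (Theorem 4.2 and Proposition 4.3).
3. **All local optima.** For constant $\kappa,\varepsilon,\phi$, a polynomial-time algorithm confines all local optima to polynomially many slices of the feasible region. For random opinions, each slice leaves only $O(\log n)$ agents undetermined with high probability. This gives an exact decision algorithm with expected polynomial running time (Theorems 6.3 and 6.4).

Only the $n$ innate opinions are random. The network, which may be directed, the bounds and the budget are arbitrary subject to the stated restrictions.

Several ideas are borrowed. The input model is that of smoothed analysis [7]. Exploiting the concavity of an optimal value in a random linear term goes back to Aizenman and Wehr [8]. Restricting the search to a core of nearly indifferent variables is familiar from random knapsack problems [9]. For dense constraint satisfaction, Frieze and Kannan [10] used low-rank approximation, and Karpinski and Schudy [11] fixed clear-cut variables and recursed on the rest. Both obtained approximation schemes. Here the variables are continuous, the objective is a rational function of unbounded degree, and every stationary point is located.

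### 1.3 Outline

Section 2 defines the problem and collects the properties of the objective function. Sections 3 and 4 count partial agents for worst-case and random opinions respectively. Section 5 develops the tools for confining the search space. Section 6 presents the algorithm and its limitations, and Section 7 concludes.

## 2 Preliminaries

This section fixes the model and the problem, and then records two elementary lemmas.

### 2.1 Opinion dynamics model studied

The agents form the set $[n]$. They have innate opinions $s\in[0,1]^n$, resistances $\alpha\in(0,1]^n$ and a row-stochastic interaction matrix $P$. With $A=\mathrm{Diag}(\alpha)$, the opinions follow $z^{(t+1)}=As+(I-A)Pz^{(t)}$ and converge to
$$z=MAs,\qquad M:=[I-(I-A)P]^{-1}=\sum_{k\ge0}[(I-A)P]^k .$$
We write
$$h:=Pz,\qquad q:=s-h,\qquad r:=M^T\mathbf 1,\qquad G:=PM .$$
The objective function is $f(\alpha):=\mathbf 1^Tz=\sum_i\alpha_ir_is_i$.

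### 2.2 The L1-budgeted variant and its partial agents

**Definition 2.1** (L1-Budgeted Variant [4]). Given bounds and initial resistances with $0<l_i\le\alpha^{(0)}_i\le u_i\le1$, and a budget $b>0$, minimize $f$ over
$$\Omega:=\Big\{\alpha\in\prod_i[l_i,u_i]:\ \|\alpha-\alpha^{(0)}\|_1\le b\Big\}.$$
The decision version asks whether the minimum is at most a given number $\vartheta$.

Agent $i$ is *partial* if $\alpha_i\notin\{l_i,\alpha_i^{(0)},u_i\}$. An instance is *raising* if $l=\alpha^{(0)}$. A point $\alpha\in\Omega$ is *stationary* if $\nabla f(\alpha)^T(\alpha'-\alpha)\ge0$ for all $\alpha'\in\Omega$. Since $\Omega$ is convex, every local minimum is stationary.

Throughout, $\varepsilon>0$ and $\kappa\ge1$ satisfy
$$l_i\ge\varepsilon\quad\text{and}\quad P_{ij}\le\kappa/n\qquad\text{for all }i,j,$$
and $R:=\kappa/\varepsilon$.

**Definition 2.2** (Spread Opinions). A random vector $s\in[0,1]^n$ is *$\phi$-spread* if its coordinates are independent and $\Pr[s_i\in J]\le\phi|J|$ for every $i$ and every interval $J$ of length $|J|\ge1/n$.

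Necessarily $\phi\ge1$. The definition covers densities bounded by $\phi$. It also covers discrete distributions, such as the uniform one on the multiples of $1/n$, with $\phi=2$. When $s$ is random, all other data are fixed beforehand.

### 2.3 Properties of the objective function

The derivative formulas below appear in equivalent forms in [3] and [4].

**Lemma 2.3** (Bounds and Derivatives). For $\alpha\in[\varepsilon,1]^n$, we have $r=\mathbf 1+P^T(I-A)r$ and
$$|q_i|\le1,\qquad 1\le r_i\le R,\qquad \sum_ir_i\le\frac n\varepsilon,\qquad 0\le G_{ij}\le\frac Rn .$$
Moreover,
$$g_i:=\frac{\partial f}{\partial\alpha_i}=r_iq_i,\qquad \frac{\partial r_i}{\partial\alpha_j}=-r_jG_{ji},\qquad \frac{\partial^2f}{\partial\alpha_i\partial\alpha_j}=-r_iG_{ij}q_j-r_jG_{ji}q_i .$$

*Proof.* We have $M\ge I$ entrywise and $MA\mathbf 1=\mathbf 1$. Hence $z\in[0,1]^n$, $\sum_i\alpha_ir_i=n$ and $GA\mathbf 1=\mathbf 1$, and the row sums of $M$ and $G$ are at most $1/\varepsilon$.

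The identity $M=I+M(I-A)P$ gives the equation for $r$, as well as $G=P+G(I-A)P$. Therefore
$$r_i\le1+\frac\kappa n\Big(\sum_jr_j-n\Big)\le R,\qquad G_{ij}\le\frac\kappa n\sum_kG_{ik}\le\frac Rn .$$
The derivatives follow from $\partial M/\partial\alpha_j=-Me_je_j^TG$, which gives $\partial z/\partial\alpha_j=q_jMe_j$. ∎

**Lemma 2.4** (Threshold Rule). If $\alpha$ is stationary, there is $\lambda\in[0,R]$ such that each $\alpha_i$ minimizes $g_ia+\lambda|a-\alpha_i^{(0)}|$ over $a\in[l_i,u_i]$. In particular,
$$\alpha_i=l_i\ \text{ if }g_i>\lambda,\qquad \alpha_i=u_i\ \text{ if }g_i<-\lambda,\qquad \alpha_i=\alpha_i^{(0)}\ \text{ if }|g_i|<\lambda .$$

*Proof.* The point $\alpha$ minimizes the linear function $\alpha'\mapsto g^T\alpha'$ over $\Omega$. Since $b>0$, the budget constraint has a Lagrange multiplier $\lambda\ge0$. If $\lambda>R$, then $|g_i|\le R$ forces $\alpha=\alpha^{(0)}$, and $\lambda$ can be replaced by $R$. ∎

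## 3 Partial Agents in the Worst Case

In this section, the graphs on which a raising budget can always be focused will be determined. The hardness proof in [4] rests on the strict negativity of
$$y_{ij}:=r_i(M_{jj}-1)-r_jM_{ji}=(1-\alpha_j)(r_iG_{jj}-r_jG_{ji}),\qquad i\ne j,$$
where the second form uses $M-I=(I-A)G$. The first lemma extends that exchange argument to weak inequalities and arbitrary innate opinions.

**Lemma 3.1.** Suppose $y_{ij}\le0$ for all $i\ne j$ and all $\alpha\in(0,1]^n$. Then every raising instance with interaction matrix $P$ has an optimum with at most one partial agent.

*Proof.* Take an optimum $\alpha$ with the fewest partial agents, and suppose that $i\ne j$ are both partial. By Lemma 2.4, $g_i=g_j=-\lambda$. The function $F(\beta):=f(\alpha+\beta(e_i-e_j))-f(\alpha)$ has a local minimum at $0$. On the other hand, Lemma 2.3 gives
$$F''(0)=2\lambda\left[\frac{y_{ij}}{(1-\alpha_j)r_i}+\frac{y_{ji}}{(1-\alpha_i)r_j}\right]\le0 .$$
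Hence $F(0)=F'(0)=F''(0)=0$.

Each resistance occurs affinely in just one row of the system $[I-(I-A)P]z=As$. By Cramer's rule, $F$ is a polynomial of degree at most two divided by a nonvanishing determinant. Thus $F$ is identically zero. Increasing $\beta$ until $i$ or $j$ reaches a bound gives an optimum with fewer partial agents, a contradiction. ∎

For the rest of the section, $H$ is a connected simple graph on $n\ge2$ vertices, with adjacency matrix $W$ and degrees $d_i$, and $P_{ij}=W_{ij}/d_i$.

**Lemma 3.2.** If $H$ is complete multipartite, then $y_{ij}\le0$ for all $i\ne j$ and all $\alpha\in(0,1]^n$.

*Proof.* Let $Y=\mathrm{Diag}((1-\alpha_k)/d_k)$. The matrix $\Gamma:=(I-WY)^{-1}W=W+WYW+\cdots$ is symmetric. We have $G_{ji}=\Gamma_{ij}/d_j$ and $r=(I-WY)^{-1}\mathbf 1$.

Let $V$ be the part containing $j$, let $\chi$ be its indicator vector, and let $\eta=\sum_{k\in V}Y_{kk}$. Then
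$$We_j=\mathbf 1-\chi,\qquad (I-WY)\chi=(1+\eta)\chi-\eta\mathbf 1 .$$
It follows that $\Gamma e_j=(r-\chi)/(1+\eta)$, so
$$r_i\Gamma_{jj}-r_j\Gamma_{ij}=\frac{r_j\chi_i-r_i}{1+\eta}.$$
This is negative if $i\notin V$. If $i\in V$, rows $i$ and $j$ of $W$ coincide. Then $r=\mathbf 1+WYr$ gives $r_i=r_j$, and the expression is zero. ∎

**Lemma 3.3.** If $H$ is not complete multipartite, some raising instance on $H$ has a unique optimum, and this optimum has two partial agents.

*Proof.* There are two nonadjacent vertices with different neighbourhoods. Name them $i$ and $j$ so that some vertex $k$ is adjacent to $i$ but not to $j$.

Give every agent other than $i,j$ the innate opinion $1$ and a fixed resistance, equal to $1/2$ for $k$ and to $1$ for the rest. Let $\alpha_i,\alpha_j$ start at $1/2$ with upper bound $1$, and let $b=1/2$. Put $c=1/(2d_id_k)$. The equilibrium equations give
$$1-z_j=(1-s_j)\alpha_j,\qquad 1-z_k=\frac{1-z_i}{2d_k},\qquad 1-z_i=\frac{(1-s_i)\alpha_i}{1-c+c\alpha_i}.$$
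Therefore
$$n-f(\alpha)=(1-s_j)\alpha_j+(1-s_i)\psi(\alpha_i),\qquad \psi(a):=\Big(1+\frac1{2d_k}\Big)\frac{a}{1-c+ca}.$$
The function $\psi$ is increasing and strictly concave. Choose $s_i,s_j\in[0,1)$ with $1-s_j=(1-s_i)\psi'(3/4)$. Then $\alpha_i=\alpha_j=3/4$ is the unique optimum. ∎

The three lemmas together prove the following theorem.

**Theorem 3.4.** For a connected simple graph $H$ with at least two vertices, the following are equivalent.

1. Every raising instance on $H$ has an optimum with at most one partial agent.
2. $H$ is complete multipartite.
3. $y_{ij}\le0$ for all $i\ne j$ and all $\alpha\in(0,1]^n$.

Smith [12] showed that a connected graph is complete multipartite exactly when $W$ has a single positive eigenvalue. By Sylvester's law of inertia, the budget-focus effect on graphs is therefore equivalent to the second largest eigenvalue of $P$ being at most zero.

The restriction to raising instances is essential.

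**Proposition 3.5.** On the complete graph with $n\ge2$ agents, some instance with $\varepsilon=1/2$ has a unique optimum, and this optimum has $n-1$ partial agents.

*Proof.* Let agent $n$ have innate opinion $0$ and fixed resistance $1$. For $i<n$, let $s_i=\alpha_i^{(0)}=u_i=1$ and $l_i=1/2$. Let $b=(n-1)/4$.

With $x_i=1-\alpha_i$, the equilibrium equations give $1-z_i=(n-f)\,x_i/(n-1+x_i)$ for $i<n$. Summing,
$$n-f=\Big(1-\sum_{i<n}\frac{x_i}{n-1+x_i}\Big)^{-1}.$$
The sum is symmetric, increasing and strictly concave. Its unique feasible maximizer has $x_i=1/4$ for all $i<n$. ∎

## 4 Partial Agents under Random Innate Opinions

This section shows that Proposition 3.5 is atypical. The optimal value is a concave function of each $s_i$. Whenever $i$ can exchange budget with a suitable partial agent, this function must curve sharply. Since its slope is bounded, that can happen only for a small set of values of $s_i$.

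Let $E_i$ be the set of $s$ for which some optimum has $i$ partial, together with another partial agent $j$ satisfying $r_j\le r_i$. Let $R_i$ be the value of $r_i$ at $\alpha=l$. By Lemma 2.3, $r_i\le R_i$ on $\Omega$.

**Lemma 4.1.** Suppose $\gamma:=R/n\le1/4$, and fix all innate opinions except $s_i$. The values $s_i\in[0,1]$ with $s\in E_i$ have Lebesgue measure at most $32\gamma(1+\ln R_i)$.

*Proof.* Let $v(t)$ be the optimal value when $s_i=t$. It is a minimum of affine functions with slopes $\alpha_ir_i\in[0,R_i]$. Its right derivative $v'$ is therefore nonincreasing, lies in $[0,R_i]$, and is differentiable almost everywhere. Let $t\in(0,1)$ be such a point of differentiability with $s\in E_i$, and let $\alpha$ and $j$ witness this. Then $v'(t)=\alpha_ir_i$.

Let $\sigma_k$ be the sign of $\alpha_k-\alpha_k^{(0)}$, and put $x=\sigma_ie_i-\sigma_je_j$. For small $|\beta|$, the point $\alpha+\beta x$ is feasible. Let $F(\beta,\eta)$ be its objective value when $s_i=t+\eta$. At the origin, Lemma 2.3 and $r_j\le r_i$ give $F_{\eta\eta}=0$, $|F_{\beta\beta}|\le8\gamma r_i$ and
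$$|F_{\beta\eta}|=\big|\sigma_ir_i(1-\alpha_iG_{ii})+\sigma_j\alpha_ir_jG_{ji}\big|\ge(1-2\gamma)r_i\ge r_i/2 .$$

Choose $c=\pm1/(16\gamma)$ with sign opposite to that of $F_{\beta\eta}$. We have $v(t\pm\eta)\le F(\pm c\eta,\pm\eta)$ for small $\eta$, with equality at $\eta=0$. Comparing second differences,
$$v''(t)\le c^2F_{\beta\beta}+2cF_{\beta\eta}\le-\frac{r_i}{32\gamma}\le-\frac{\max\{1,v'(t)\}}{32\gamma}.$$

Let $\Psi(p)=\int_0^p du/\max\{1,u\}$. The nonincreasing function $\Psi\circ v'$ has derivative at most $-1/(32\gamma)$ at almost every $t$ with $s\in E_i$. Its total decrease is at most $\Psi(R_i)=1+\ln R_i$, and the bound follows. ∎

**Theorem 4.2.** Suppose the innate opinions are independent with densities at most $\phi$. Let $N$ be the largest number of partial agents in an optimum. Then
$$\mathbb E[N]\le1+\frac{32\phi\kappa}{\varepsilon}\Big(1+\ln\frac1\varepsilon\Big).$$

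*Proof.* If $R/n>1/4$, the bound exceeds $n$. Otherwise, note that in any optimum, every partial agent $i$ satisfies $s\in E_i$, except possibly one with the least $r_i$. By Lemma 4.1,
$$\mathbb E[N]\le1+\frac{32\phi R}{n}\sum_i(1+\ln R_i).$$
Since $\sum_iR_i\le n/\varepsilon$, Jensen's inequality completes the proof. ∎

The next result shows that the order $\kappa=n/d$ is attained.

**Proposition 4.3.** Let $d$ be an even divisor of $n$. There is an instance with $\kappa=n/d$, $\varepsilon=1/2$ and independent opinions of densities at most $4$ in which, with probability at least $1/2$, every optimum has more than $\kappa/10$ partial agents.

*Proof.* Split the agents into $\kappa$ blocks of size $d$. Set $P_{ij}=1/d$ whenever $i$ and $j$ lie in the same block, including $i=j$. Half of each block has fixed resistance $1$ and opinions uniform on $[3/4,1]$. The other half has $l_i=\alpha_i^{(0)}=1/2$, $u_i=1$ and opinions uniform on $[0,1/4]$. Fix an outcome in which the opinions are distinct.

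In a block with mean resistance $\bar\alpha$, we have $r_i=1/\bar\alpha$, and $h_i$ is the $\alpha$-weighted mean of the innate opinions of the block. Thus each adjustable agent has rate
$$-g_i=(h_i-s_i)/\bar\alpha\in[1/8,4/3].$$
For $b\in(0,n/4)$, an optimum therefore spends the whole budget and has $\lambda\in[1/8,4/3]$. By Lemma 2.4, it raises the agents of each block in increasing order of $s_i$.

Let $\varrho(x)$ be the rate of the agent being raised when a block has received the share $x$. Between multiples of $1/2$, we have $(\ln\varrho)'=-2/(d\bar\alpha)\le-2/d$. At these multiples, $\varrho$ jumps down. The share at an optimum satisfies $\varrho(x+)\le\lambda\le\varrho(x-)$, with only one inequality at either end of its range.

The share is consequently a $(d/2)$-Lipschitz function of $\ln\lambda$. Its derivative vanishes almost everywhere on the set where it is a multiple of $1/2$, which is where the block has no partial agent. Since $b$ is the sum of the shares, the budgets admitting an optimum with at most $\kappa/10$ partial agents have measure at most
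$$\frac\kappa{10}\cdot\frac d2\cdot\ln\frac{32}3<\frac n8 .$$
This is less than half the length of $(0,n/4)$, so Fubini's theorem gives the required budget. ∎

## 5 States and Search Space

Theorem 4.2 concerns global optima and does not say how to find them. This section prepares a search that captures every stationary point. From here until Section 6.4, $\kappa$, $\varepsilon$ and $\phi$ are fixed rational constants, and all implied constants may depend on them. Running times refer to rational inputs, but the constructions also make sense for real ones.

### 5.1 States

By Lemma 2.4, an agent's resistance is decided by comparing $s_i$ with two thresholds. We introduce a space on which these thresholds do not depend on $s$.

A *state* is a point $\xi=(z,w,\nu)$ of $X:=[0,1]^n\times[0,1]^n\times[0,1]$, where $z$ need not be an equilibrium. Write $\xi_i=(z_i,w_i)$, let $|\cdot|$ denote the L1-norm of such a pair, and put
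$$\mathrm{dist}(\xi,\xi'):=\frac1n\sum_i|\xi_i-\xi_i'|+|\nu-\nu'|\le3 .$$
Each state determines the quantities
$$h_i:=(Pz)_i,\qquad \rho_i:=\frac1R+(P^Tw)_i,\qquad \theta_i^\pm:=h_i\pm\frac{\nu}{\rho_i}.$$

The *response* $a_i(\xi)$ is $l_i$ if $s_i>\theta_i^+$, is $u_i$ if $s_i<\theta_i^-$, and is $\alpha_i^{(0)}$ otherwise. The *margin* is $\mu_i(\xi):=\min_\pm|s_i-\theta_i^\pm|$. The *update* of agent $i$ with resistance $a$ is
$$\Phi_i(\xi,a):=\big(as_i+(1-a)h_i,\ (1-a)\min\{\rho_i,1\}\big),$$
and $\Phi_i(\xi):=\Phi_i(\xi,a_i(\xi))$.

Let $L:=\kappa R^2+2$. For $\delta>0$, define the *core* of $\xi$ and the set of *nearly stationary* states by
$$C_\delta(\xi):=\{i:\mu_i(\xi)\le L\delta\},\qquad T_\delta:=\Big\{\xi\in X:\sum_{i:\,\mu_i(\xi)>\delta}|\xi_i-\Phi_i(\xi)|\le\delta n\Big\}.$$
The sets $T_\delta$ grow with $\delta$. We write $T_\delta(s)$ when the opinions vary.

A stationary point $\alpha$ gives the state consisting of its equilibrium $z$, of $w_i=(1-\alpha_i)r_i/R$ and of $\nu=\lambda/R$. Then $\rho_i=r_i/R$ and $\theta_i^\pm=h_i\pm\lambda/r_i$. By Lemma 2.4,
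$$\alpha_i=a_i(\xi)\ \text{ and }\ \xi_i=\Phi_i(\xi)\qquad\text{whenever }\mu_i(\xi)>0. \tag{1}$$
In particular, this state lies in every $T_\delta$.

For two states, let $\Delta_i(\xi,\xi'):=|h_i-h_i'|+|\rho_i-\rho_i'|+|\nu-\nu'|$.

**Lemma 5.1** (Stability).

1. We have $\Delta_i\le\kappa\,\mathrm{dist}(\xi,\xi')$ and $|\mu_i(\xi)-\mu_i(\xi')|\le R^2\Delta_i$.
2. For $a\in[0,1]$, we have $|\Phi_i(\xi,a)-\Phi_i(\xi',a)|\le\Delta_i$. If $\mu_i(\xi)>R^2\Delta_i$, then $a_i(\xi)=a_i(\xi')$.
3. If $\xi\in T_\delta$ and $\mathrm{dist}(\xi,\xi')\le\delta$, then $\xi'\in T_{L\delta}$.
4. If $s$ and $s'$ differ in at most $\delta n$ coordinates, then $T_\delta(s)\subseteq T_{3\delta}(s')$.

*Proof.* The bound on $\Delta_i$ follows from $P_{ij}\le\kappa/n$. Since $\rho_i,\rho_i'\ge1/R$, corresponding thresholds differ by at most $R^2\Delta_i$. With the definition of $\Phi_i$, this proves parts 1 and 2.

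For part 3, if $\mu_i(\xi')>L\delta$, then $\mu_i(\xi)>\delta$ and $|\Phi_i(\xi)-\Phi_i(\xi')|\le\kappa\delta$. The sum defining $T_{L\delta}$ is thus at most $(2+\kappa)\delta n\le L\delta n$.

For part 4, the term of agent $i$ depends on $s$ only through $s_i$, and is at most $2$. ∎

### 5.2 Small nets

The next lemma says that the quantities $h_i,\rho_i,\nu$ have few essentially different configurations. Its first step is Maurey's sampling argument [13].

**Lemma 5.2** (Nets). Let $\pi$ be a probability vector on $[n]$, let $\varrho>0$, and fix $\eta\in(0,1]$. Call two states *close* if $\sum_i\pi_i\Delta_i\le\eta\kappa\varrho$.

1. Every ball of radius $\varrho$ in $X$ splits into $n^{O(1/\eta^2)}$ classes of pairwise close states.
2. Given an axis-parallel box $Q\subseteq X$ of diameter at most $\varrho$, one can compute in polynomial time a set $Z\subseteq Q$ such that every state of $Q$ is close to a member of $Z$, and $|Z|\le(1+16/\eta)^{256/\eta^2}$.

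*Proof.* Let $\mathcal A$ be the linear map sending $(z,w,\nu)$ to the $n$ triples $((Pz)_i,(P^Tw)_i,\nu)$. Use the Euclidean seminorm $\|v\|^2=\sum_i\pi_i\|v_i\|_2^2$. Then $\sum_i\pi_i\Delta_i\le2\|\mathcal A\xi-\mathcal A\xi'\|$. With $\sigma=\eta\kappa\varrho/4$, two states are therefore close if their images are within $2\sigma$.

Let $m_j\in\{1/n,1\}$ be the weight of the $j$-th coordinate of $X$ in $\mathrm{dist}$. Then $\|\mathcal Ae_j\|\le\kappa m_j$. If $\mathrm{dist}(\xi,c)\le\varrho$, the vector $\mathcal A(\xi-c)$ is a convex combination of the $4n+2$ vectors $\pm\varrho\,\mathcal Ae_j/m_j$, each of norm at most $\kappa\varrho$.

The average of $k=\lceil16/\eta^2\rceil$ independent samples from this combination has mean squared error at most $\sigma^2$. Hence $\mathcal A\xi$ is within $\sigma$ of one of $(4n+2)^k$ explicit points. This proves part 1.

For part 2, let $c$ be the lowest corner of $Q$. Project the explicit points onto the convex set $\mathcal AQ$ by convex quadratic programming, keeping a preimage of each projection. Projection does not increase distances to points of $\mathcal AQ$. Greedily select a maximal set $Z$ of preimages whose images are pairwise more than $\sigma$ apart. Every point of $\mathcal AQ$ is within $2\sigma$ of $\mathcal AZ$.

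It remains to bound $|Z|$. The side lengths $\omega_j$ of $Q$ satisfy $\sum_jm_j\omega_j\le\varrho$. Every point of $Q-c$ can thus be written as $\sum_j\sqrt{\omega_j/m_j}\,x_je_j$ with $\|x\|_2\le\sqrt\varrho$. The linear map from $x$ to the image of this point has squared Frobenius norm at most $\kappa^2\varrho$. At most $256/\eta^2$ of its singular values exceed $\eta\kappa\sqrt\varrho/16$.

Consequently, $\mathcal A(Q-c)$ lies within $\sigma/4$ of a subspace of dimension at most $256/\eta^2$. The projections of $\mathcal A(Z-c)$ onto this subspace are more than $\sigma/2$ apart and lie in a ball of radius $4\sigma/\eta$. Comparing volumes gives the bound. ∎

### 5.3 Halving the radius

Let $K\ge1$ and $0<\tau\le1/(48\kappa)$ be rational constants, to be chosen in Section 6.2. Put $B:=L(2K+3L)$. The following lemma replaces a ball by a constant number of balls of half its radius, provided that the relevant cores are small.

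**Lemma 5.3** (Refinement). Suppose $c\in T_{L\delta}$ and $|C_\delta(c)|\le K\delta n$. In polynomial time, one can compute a set $Z(c)\subseteq T_{B\delta}$ of constant size, and a *child* in $X$ for each of its members, with the following property. If $|C_{\tau\delta}(\zeta)|\le\delta n/8$ for all $\zeta\in Z(c)$, then every $\xi\in T_{\tau\delta}$ with $\mathrm{dist}(\xi,c)\le\delta$ is within $\delta/2$ of a child.

*Proof.* **Construction.** Write $C=C_\delta(c)$. Let $Q\subseteq X$ be the box defined by two conditions:

- the last coordinate is within $\delta$ of that of $c$;
- for $i\notin C$, each coordinate of agent $i$ is within $\kappa\delta$ of the corresponding coordinate of $\Phi_i(c)$.

Its diameter is at most $(2K+4\kappa+2)\delta$. Since $c\in T_{L\delta}$, every point of $Q$ is within $(2K+L+2\kappa+1)\delta\le(2K+3L)\delta$ of $c$. Hence $Q\subseteq T_{B\delta}$ by Lemma 5.1.

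Apply part 2 of Lemma 5.2 with $\pi$ the average of the uniform distributions on $[n]$ and on $C$, omitting the latter if $C$ is empty. For a sufficiently small constant $\eta$, this gives a set $Z(c)$ with the following property. For each $\hat\xi\in Q$, there is $\zeta\in Z(c)$ such that the averages of $\Delta_i(\hat\xi,\zeta)$ over $[n]$ and over $C$ are both at most $\tau^2\delta/(KR^2)$.

The child of $\zeta$ keeps the last coordinate of $\zeta$. Its pair for agent $i$ is $\Phi_i(\zeta)$ if $i\in C$, and $\Phi_i(\zeta,a_i(c))$ otherwise. Finally, all its coordinates are rounded down to multiples of $\delta/32$.

**Covering.** Let $\xi$ be as in the statement. For $i\notin C$, Lemma 5.1 gives
$$\mu_i(\xi)>2\delta,\qquad a_i(\xi)=a_i(c),\qquad |\Phi_i(\xi)-\Phi_i(c)|\le\kappa\delta. \tag{2}$$
Obtain $\hat\xi$ from $\xi$ by replacing $\xi_i$ with $\Phi_i(\xi)$ for all $i\notin C$. Then $\hat\xi\in Q$ and $\mathrm{dist}(\xi,\hat\xi)\le\tau\delta$. Let $\zeta\in Z(c)$ correspond to $\hat\xi$.

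Call $i\in C$ *exceptional* if $\Delta_i(\hat\xi,\zeta)>\tau\delta/R^2$ or $i\in C_{\tau\delta}(\zeta)$. By Markov's inequality, there are at most $\tau\delta n+\delta n/8$ exceptional agents. Every other $i\in C$ satisfies
$$R^2\Delta_i(\xi,\zeta)\le(L-1)\tau\delta\qquad\text{and}\qquad\mu_i(\zeta)>L\tau\delta .$$
For these agents, $\mu_i(\xi)>\tau\delta$ and $a_i(\xi)=a_i(\zeta)$.

Together with (2), this shows that every non-exceptional agent has $\mu_i(\xi)>\tau\delta$, and that its unrounded pair in the child is $\Phi_i(\zeta,a_i(\xi))$. This pair is within $|\xi_i-\Phi_i(\xi)|+\Delta_i(\xi,\zeta)$ of $\xi_i$.

Add these two contributions, that of the exceptional agents and that of the last coordinate. The distance from $\xi$ to the unrounded child is at most
$$\tau\delta+(\kappa+1)\tau\delta+2\Big(\tau\delta+\frac\delta8\Big)+\tau\delta\le\frac{3\delta}8 .$$
Rounding adds at most $3\delta/32$, so the total is below $\delta/2$. ∎

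## 6 Core Halving Algorithm

Lemma 5.3 will now be applied for as long as its hypotheses hold. Because the algorithm checks them, its output is correct for every $s$. Randomness is needed only to show that it rarely stops early.

### 6.1 The main algorithm

The *slice* of a state $c$ at scale $\delta$ is
$$\Omega_\delta(c):=\{\alpha\in\Omega:\ \alpha_i=a_i(c)\text{ for all }i\notin C_\delta(c)\}.$$
The agents of $C_\delta(c)$ are its *free* agents, and only they can be partial. We regard $\Omega$ itself as a slice with $n$ free agents.

**Algorithm 1: Core Halving**

**Input:** An L1-budgeted instance; constants $K,\tau$.

**Output:** A list $\mathcal F$ of slices.

1. Set $\delta\leftarrow8$, $\mathcal L\leftarrow\{0\}\subseteq X$ and $\mathcal F\leftarrow\{\Omega\}$.
2. **while** $\tau\delta\ge1/n$ **do**
3. &emsp;**if** some $c\in\mathcal L$ has $|C_\delta(c)|>K\delta n$ **then return** $\mathcal F$.
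4. &emsp;Set $\mathcal F\leftarrow\{\Omega_\delta(c):c\in\mathcal L\}$ and compute $Z(c)$ for all $c\in\mathcal L$.
5. &emsp;**if** some $\zeta\in\bigcup_cZ(c)$ has $|C_{\tau\delta}(\zeta)|>\delta n/8$ **then return** $\mathcal F$.
6. &emsp;Replace $\mathcal L$ by the set of children lying in $T_{L\delta/2}$, and set $\delta\leftarrow\delta/2$.
7. **return** $\mathcal F$.

A *scale* is a number $\delta\in\{8,4,2,1,\frac12,\dots\}$ with $\tau\delta\ge1/n$. It is *good* if every $\xi\in T_{B\delta}$ satisfies
$$|C_\delta(\xi)|\le K\delta n\qquad\text{and}\qquad|C_{\tau\delta}(\xi)|\le\delta n/8 .$$
Let $\bar\delta$ be the largest scale that is not good, with $\bar\delta=0$ if there is none. Let $D$ be the largest number of free agents in an output slice.

**Lemma 6.1** (Correctness). Whenever line 2 is reached, $|\mathcal L|\le n^{O(1)}$, and every state of $T_{\tau\delta}$ is within $\delta$ of a member of $\mathcal L$. The algorithm runs in polynomial time and never returns at a good scale. Its output covers all stationary points, and
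$$D\le2K\max\{1/\tau,\ \bar\delta n\}.$$

*Proof.* Initially, the covering property holds and $\mathcal L\subseteq T_{L\delta}$. Line 6 preserves this inclusion. By Lemma 5.3, each $\xi\in T_{\tau\delta/2}$ is within $\delta/2$ of a child. That child is retained, by part 3 of Lemma 5.1.

There are $O(\log n)$ rounds, and each multiplies $|\mathcal L|$ by at most a constant. Rounding keeps every coordinate in $\mathcal L$ to $O(\log n)$ bits. Hence the running time is polynomial. All states tested in lines 3 and 5 lie in $T_{B\delta}$, so neither line returns at a good scale.

In each round, the state of a stationary point $\alpha$ is within $\delta$ of some $c\in\mathcal L$. Then (1) and (2) give $\alpha\in\Omega_\delta(c)$.

Let $\delta^*$ be the final value of $\delta$. The output is either the initial list, with $\delta^*=8$, or was formed at $\delta^*$ or $2\delta^*$. Thus $D\le2K\delta^*n$. Finally, either $\delta^*n<1/\tau$, or $\delta^*$ is a scale that is not good. ∎

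### 6.2 Bounding the cores

The nearly stationary states depend on $s$, so they might place many thresholds near the corresponding innate opinions. The next lemma rules this out. For any small set $S$ of agents, it builds a short list of possible thresholds without looking at the opinions in $S$.

Fix an integer $t\ge1$, and choose
$$K:=\lceil120\,\phi L\,4^t\rceil,\qquad \tau:=\frac{2^{-16tK}}{960\,\phi L}.$$

**Lemma 6.2** (Early Failure Is Rare). If $s$ is $\phi$-spread, then for every scale $\delta$,
$$\Pr[\bar\delta=\delta]\le n^{O(1)}\,2^{-2tK\delta n}.$$

*Proof.* Let $\mathcal G$ be the set of opinion vectors for which all scales larger than $\delta$ are good. Let $(\gamma,m)$ be one of the pairs
$$(\delta,\ \lfloor K\delta n\rfloor+1)\qquad\text{and}\qquad(\tau\delta,\ \lfloor\delta n/8\rfloor+1).$$
In both cases $m\le B\delta n$. If $\bar\delta=\delta$, then for one of these pairs and some set $S$ of $m$ agents,
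$$s\in\mathcal G\quad\text{and}\quad S\subseteq C_\gamma(\xi)\ \text{ for some }\xi\in T_{B\delta}(s). \tag{3}$$
Fix the pair and $S$, and condition on the opinions outside $S$.

**A list independent of the opinions in $S$.** If no vector in $\mathcal G$ agrees with the conditioning, then (3) is impossible. Otherwise, fix one such vector $s^\circ$. By Lemma 5.1,
$$T_{B\delta}(s)\subseteq T_{3B\delta}(s^\circ)$$
whatever the opinions in $S$ are.

Let $\delta'$ be the least power of two with $\tau\delta'\ge3B\delta$. Then $\delta<\delta'\le6B\gamma/\tau^2$. The set $T_{3B\delta}(s^\circ)$ is covered by $n^{O(1)}$ balls of radius $\delta'$. This is trivial if $\delta'\ge8$. Otherwise, the algorithm run on $s^\circ$ reaches the scale $\delta'$, and Lemma 6.1 supplies the balls.

Apply part 1 of Lemma 5.2 to each ball, with $\pi$ uniform on $S$ and $\eta=\gamma/\delta'\ge\tau^2/(6B)$. Choose one state from each class. We obtain $n^{O(1)}$ states, depending only on the opinions outside $S$, such that each $\xi\in T_{B\delta}(s)$ has a representative $\zeta$ with $\sum_{i\in S}\Delta_i(\xi,\zeta)\le\kappa\gamma m$.

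If (3) holds, some representative therefore satisfies
$$\sum_{i\in S}\mu_i(\zeta)\le(L+\kappa R^2)\gamma m\le\omega m,\qquad\omega:=2L\gamma, \tag{4}$$
where the margins are taken with respect to $s$.

**Probability for one representative.** The thresholds of a fixed $\zeta$ do not depend on $s$, so its margins are independent. Since $\omega\ge1/n$, for every real $\theta$ we have
$$\mathbb E\,e^{-|s_i-\theta|/\omega}\le\sum_{k\ge0}2\phi\omega\,e^{-k}\le4\phi\omega .$$
There are two thresholds, so $\mathbb E\,e^{-\mu_i(\zeta)/\omega}\le8\phi\omega$. By Markov's inequality, (4) has probability at most $(8e\phi\omega)^m$.

**Union bound.** There are at most $(en/m)^m$ sets $S$. The total probability for one pair is thus at most
$$n^{O(1)}\Big(\frac{120\,\phi L\gamma n}{m}\Big)^m .$$
For the first pair, the base is at most $4^{-t}$ and $m\ge K\delta n$. For the second, the base is at most $2^{-16tK}$ and $m\ge\delta n/8$. Both give the stated bound. ∎

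**Theorem 6.3** (Confined Search Space). Fix $\kappa,\varepsilon,\phi$ and $t$. On every instance with $P_{ij}\le\kappa/n$ and $l_i\ge\varepsilon$, Algorithm 1 returns in polynomial time $n^{O(1)}$ slices that cover all stationary points. If $s$ is $\phi$-spread, then
$$\mathbb E\big[2^{tD}\big]\le n^{O(1)} .$$
In particular, with probability at least $1-1/n$, every stationary point has $O(\log n)$ partial agents.

*Proof.* By Lemmas 6.1 and 6.2,
$$\mathbb E\big[2^{tD}\big]\le2^{2tK/\tau}+\sum_\delta2^{2tK\delta n}\Pr[\bar\delta=\delta]\le n^{O(1)},$$
since there are $O(\log n)$ scales. The last claim follows from Markov's inequality. ∎

### 6.3 Solving the problem on the slices

We use the following case of a theorem of Renegar [14]. Whether a rational polynomial of degree at most four in $k$ variables has a real zero can be decided in time $2^{O(k)}$ times a polynomial in its encoding length.

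**Theorem 6.4.** Fix $\kappa,\varepsilon,\phi$. For rational instances with $P_{ij}\le\kappa/n$ and $l_i\ge\varepsilon$, a deterministic algorithm solves the decision version exactly. Given $\eta\in(0,1)$, it also finds a rational $\alpha\in\Omega$ with $f(\alpha)\le\min_\Omega f+\eta$. It is correct for every $s$. If $s$ is $\phi$-spread and the input always has at most $\ell$ bits, its expected running time is polynomial in $\ell$ and $\log(1/\eta)$.

*Proof.* Run Algorithm 1, and consider a slice with free set $C$. The resistances outside $C$ are known and positive. Gaussian elimination on the corresponding equilibrium equations expresses the opinions outside $C$ as affine functions of $(z_i)_{i\in C}$.

Introduce variables $\alpha_i,z_i,v_i$ for $i\in C$. The slice contains a point with $f\le\vartheta$ exactly when the system
$$z_i=\alpha_is_i+(1-\alpha_i)(Pz)_i,\qquad l_i\le\alpha_i\le u_i,\qquad \pm(\alpha_i-\alpha_i^{(0)})\le v_i\qquad(i\in C),$$
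$$\sum_{i\in C}v_i+\sum_{i\notin C}|\alpha_i-\alpha_i^{(0)}|\le b,\qquad \mathbf 1^Tz\le\vartheta$$
is solvable. Turn the inequalities into equations with squared slack variables, and add the squares of all equations. The result is one polynomial of degree at most four in $O(D+1)$ variables. Each test therefore takes time $2^{tD}$ times a polynomial, for an absolute constant $t$. Use this $t$ in Theorem 6.3.

To find a point, first bisect on $\vartheta$. This gives a slice and a value $\vartheta\le\min_\Omega f+\eta/2$ for which the system is solvable. Next, bisect the ranges of the free resistances, preserving solvability, until each has length at most $\eta/(2Rn)$.

In each range, choose the point nearest to $\alpha_i^{(0)}$. The resulting vector spends no more than a solution of the system, so it is feasible. Since $|g_i|\le R$, its objective value is at most $\vartheta+\eta/2$. The number of tests is polynomial in $\ell$ and $\log(1/\eta)$. ∎

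### 6.4 Limitations of the algorithm

The degree of the polynomial in Theorem 6.4 depends on $\kappa,\varepsilon,\phi$ and is very large, so the algorithm is not practical. The next proposition shows that the randomness is needed, and that the dependence on $\kappa$ or $\phi$ cannot be polynomial. The construction adapts the vertex cover reductions of [1] and [5].

Let $\iota(H)$ be the independence number of $H$. We use the following known gap [15]. For some constant $c_0\in(0,1)$, given a cubic graph $H$ on $k$ vertices and an integer $m$, it is NP-hard to distinguish $\iota(H)\ge m$ from $\iota(H)\le m-c_0k$.

**Proposition 6.5.** Let $\varepsilon=1/2$. The decision version is NP-hard for $\kappa=2$. Moreover, fix $p>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, it has no exact algorithm with expected polynomial time for $\phi$-spread opinions in either of these regimes:

1. $\kappa=2$ and $\phi\le n^p$;
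2. $\kappa\le n^p$ and $\phi=240/c_0$.

*Proof.* **Reduction Construction.** We may assume $k\ge6$ and $m\le k/2$. Fix $\beta\in(0,1/6]$ and a group size $N$. Create $kN$ stubborn agents with innate opinion $1$, fixed resistance $1$ and uniform rows of $P$.

For each vertex, create a group of $N$ agents with $s_i=0$, $l_i=\alpha_i^{(0)}=1/2$ and $u_i=1$. Each of them gives weight $\beta/N$ to every agent in the three adjacent groups, and spreads the remaining $1-3\beta$ evenly over the stubborn agents. Thus $n=2kN$. Set $b=N(k-m)/2$.

**The Gap.** Let $x_v\in[0,1]$ be twice the mean of $1-\alpha_i$ in group $v$, and let $\bar z_v$ be the mean opinion there. The budget constraint says $\sum_vx_v\ge m$. With $a=(1-3\beta)/2\ge1/4$,
$$\bar z_v=x_v\Big(a+\frac\beta2\sum_{v'\sim v}\bar z_{v'}\Big),\qquad\text{so}\qquad \sum_v\bar z_v\ge a\sum_vx_v+a\beta\sum_{vv'\in E(H)}x_vx_{v'} .$$

If $\iota(H)\ge m$, the indicator of an independent set of size $m$ gives $f=N(k+am)$. In general, the multilinear function $\sum_vx_v-\sum_{vv'\in E(H)}x_vx_{v'}$ has maximum $\iota(H)$ on the unit cube. Hence $\iota(H)\le m-c_0k$ implies
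$$f\ge N(k+am)+\beta c_0n/8$$
on all of $\Omega$. The choice $\beta=1/k$ gives $\kappa=2$ and proves NP-hardness.

**Adding Noise.** Move each $s_i$ towards $1/2$ by an independent amount, uniform on the multiples of $1/n$ in $[0,\beta c_0/20]$. The opinions become $\phi$-spread with $\phi=40/(\beta c_0)$. Every objective value changes by at most $\beta c_0n/20$, which is less than half the gap. Thus the answer at the midpoint of the gap never changes.

The choice $\beta=1/k$ gives $\kappa=2$ and $\phi=40k/c_0$. The choice $\beta=1/6$ gives $\kappa=k/3$ and $\phi=240/c_0$. Taking $N$ to be a sufficiently large power of $k$ places these instances in the two regimes. ∎

## 7 Conclusion

There are two different reasons why an L1 budget is spent in an almost all-or-nothing way. The first is the exchange argument of [4]. Among connected unweighted graphs it works for all raising instances exactly on the complete multipartite ones, and it fails even on the complete graph when resistances may be lowered.

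The second is the diversity of the innate opinions. With bounded opinion densities and resistances bounded away from zero, it limits the expected number of partial agents to $O(n/d)$ on every network with weights at most $1/d$. On dense networks it also confines all stationary points, which makes the problem solvable in expected polynomial time.

The running time obtained here is polynomial only for constant $\kappa$. Since an optimum has $O(\kappa)$ partial agents in expectation, it would be interesting to know whether expected time $n^{O(\kappa)}$ is possible for fixed $\varepsilon$ and $\phi$.
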